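# Generic nondegeneracy of monotone operators and strong Kuhn–Tucker conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong Kuhn–Tucker conditions are a form of nondegeneracy, which requires the right-hand side of an inclusion to lie in the relative interior of a value of an operator. We prove that, for every maximal monotone operator on a Euclidean space, almost every right-hand side has only nondegenerate solutions. This was conjectured by Drusvyatskiy and Lewis. The main tool is a Fubini type characterization of null sets by means of the maximal sets on which a nonexpansive mapping is an isometry. We apply the result to programs with $m$ objectives, lower-$C^2$ data and a closed convex set constraint. For almost every common linear perturbation of the objectives and right-hand side of the constraints, strong Kuhn–Tucker conditions hold at every locally weakly efficient solution whose value avoids a set of zero $(m-1)$-dimensional measure.

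**Keywords:** Multiobjective programming; Optimality conditions; Monotone operator; Strict complementarity; Convexificator

## 1. Introduction

A multiplier rule says nothing about a function whose multiplier is zero. In scalar programming, constraint qualifications keep the multiplier of the objective positive. With several objectives they only keep one of the objective multipliers positive, and further assumptions are needed for the strong Kuhn–Tucker (K–T) conditions, in which all of them are positive.

Such assumptions were given by Maeda [1] for differentiable problems and by Li and Zhang [2] for locally Lipschitz problems. Golestani and Nobakhtian [3] allowed a convex set constraint and obtained strong K–T conditions in terms of convexificators, under a Mangasarian–Fromovitz type qualification. These assumptions involve the objectives at the unknown solution, so it is natural to ask whether they are typically satisfied.

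This is an instance of a more general question. The K–T system is an inclusion $v\in\Phi(z)$, where $z$ consists of the variables and the multipliers. Positivity of the multipliers follows from the *nondegeneracy* condition $v\in\operatorname{ri}\Phi(z)$. For convex problems $\Phi$ is monotone, but it is in general not a subdifferential. Is nondegeneracy typical for every monotone operator?

Spingarn and Rockafellar [4] proved generic strict complementarity for smooth programs by means of Sard's theorem. Drusvyatskiy, Ioffe and Lewis [5] treated semi-algebraic problems. Without such structure, the basic result is the theorem of Larman [6] that the relative boundaries of the proper faces of a convex body have zero total surface measure. Pataki and Tunçel [7] applied it to conic programs. Drusvyatskiy and Lewis [8] deduced generic nondegeneracy for subdifferentials of convex and lower-$C^2$ functions. They conjectured [8, Conjecture 4.1] that it holds for all maximal monotone operators, and suggested an extension to prox-regular functions. Convexity and disjointness of the values are not enough, since disjoint segments in $\mathbb R^3$ can have a set of endpoints of positive measure [9].

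Related questions arise for the *leaves* of a nonexpansive mapping, that is, the maximal sets on which it is an isometry. For real-valued mappings the leaves are the transport rays of Monge's problem [10]. The vector-valued case was proposed by Klartag [11], and Ciosmak [12] obtained the decomposition of Lebesgue measure along the leaves whose dimension equals that of the target space. Caravenna and Daneri [13] obtained such a decomposition along the faces of a convex function. For a monotone operator, the associated nonexpansive mapping has target and domain of equal dimension, and the difficulty lies in the leaves of lower dimension.

In this paper we characterize Lebesgue null sets by their intersections with leaves of all dimensions (Theorem 1). We deduce the conjecture of [8], in a form that does not require maximality (Theorem 2), and its extension to prox-regular functions. We then show that, for lower-$C^2$ data and a closed convex set constraint, the qualification of [3] and the strong K–T conditions are generic in the sense made precise in Theorem 3 and Corollary 2.

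Our covering argument follows the use of Macbeath regions by Ewald, Larman and Rogers [14]. Here there is no convex body or convex potential from which to form those regions. The main new step is to construct substitutes from the amount by which a nonexpansive mapping shortens segments.

Section 2 contains definitions and the standard results that we use. Section 3 treats leaves and monotone operators. Section 4 gives the strong K–T conditions and two examples on the limits of the results.

## 2. Preliminaries

For vectors, $x\leqq y$ and $x<y$ are understood componentwise, and $\mathbf 1=(1,\dots,1)$. We write $\operatorname{co}S$, $\operatorname{cl}S$ and $\operatorname{ri}S$ for the convex hull, the closure and the relative interior. The contingent and normal cones of a closed convex set $Q$ are $T(Q,x)$ and $N(Q,x)$, with $N(Q,x)=\emptyset$ for $x\notin Q$. Lebesgue outer measure is denoted by $\operatorname{vol}$, and $k$-dimensional Hausdorff measure by $\mathcal H^k$. In particular, $\mathcal H^0$ is counting measure.

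Let $f:\mathbb R^\ell\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\partial f$. As in [3], a closed set $\partial^*f(x)$ is an *upper semi-regular convexificator* of $f$ at $x$ if
$$
f^+(x;v):=\limsup_{t\downarrow0}\frac{f(x+tv)-f(x)}t\le\sup_{\xi\in\partial^*f(x)}\langle\xi,v\rangle\qquad\text{for all }v .
$$
The function $f$ is *lower-$C^2$* if near each point $f+r|\cdot|^2$ is convex for some $r$. Then $f^+(x;\cdot)$ is the support function of $\partial f(x)$. Hence every bounded upper semi-regular convexificator satisfies
$$
\partial f(x)\subset\operatorname{co}\partial^*f(x).\tag{1}
$$

Let $\Phi:\mathbb R^d\rightrightarrows\mathbb R^d$ have graph $\operatorname{gph}\Phi$. We call $\Phi$ *countably hypomonotone* if its graph is covered by countably many sets $U\times W$, with $U$ Borel and $W$ open, for each of which there is $r\ge0$ such that
$$
\langle x-x',v-v'\rangle\ge-r|x-x'|^2\quad\text{for all }(x,v),(x',v')\in\operatorname{gph}\Phi\cap(U\times W).\tag{2}
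$$
The case $U=W=\mathbb R^d$, $r=0$ is that of a *monotone* operator. A monotone operator is *maximal* if it has no proper monotone extension. It then has closed graph and convex values [15, Chapter 12].

We use the following standard results.

* **Minty's theorem** [15, Chapter 12]. Every monotone operator has a maximal monotone extension $M$. Every $y\in\mathbb R^d$ can be written uniquely as $x+w$ with $w\in M(x)$.
* **Compactness.** A uniformly bounded sequence of nonempty compact sets has a subsequence converging in the Hausdorff metric. Limits of convex sets are convex.
* **Measurability** [16, §2.2]. Continuous images of Borel sets are Lebesgue measurable.
* **Eilenberg's inequality** [16, 2.10.25]. If $\Pi$ is a locally Lipschitz mapping into $\mathbb R^s$ and $\mathcal H^{s+t}(E)=0$, where $t\ge0$, then $\mathcal H^t(E\cap\Pi^{-1}(w))=0$ for almost every $w$.

We also need two elementary estimates. Let $C\subset\mathbb R^d$ be compact, convex and symmetric about $0$. Let $P$ be the orthogonal projection onto a $k$-dimensional subspace $V$, and put $\sigma=\mathcal H^{d-k}(C\cap V^\perp)$. Then
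$$
\mathcal H^{d-k}\big(C\cap(x+V^\perp)\big)\le2^d\sigma\quad\text{for all }x,\qquad
\operatorname{vol}C\ge2^{-d}\sigma\,\mathcal H^k(PC).\tag{3}
$$
Indeed, each of these sections lies in a translate of $2(C\cap V^\perp)$, and the section through a point of $\frac12C$ contains a translate of $\frac12(C\cap V^\perp)$.

## 3. Generic nondegeneracy

Let $u:\mathbb R^d\to\mathbb R^{d'}$ be nonexpansive, that is, $1$-Lipschitz. Its *defect* is
$$
q(y,z)=|y-z|^2-|u(y)-u(z)|^2\ge0 .
$$

**Definition 1.** A set is *rigid* if $q$ vanishes on every pair of its points. A *leaf* is a maximal rigid set. A set $A$ is *negligible in the leaf* $L$ if $\mathcal H^{k}(A\cap L)=0$, where $k$ is the dimension of the affine hull of $L$.

By Zorn's lemma, every rigid set is contained in a leaf. Expanding the squares gives
$$
\sum_{a,b}\alpha_a\beta_b\,q(y_a,y_b)=2\Big\langle\sum_a\alpha_au(y_a),\sum_b\beta_bu(y_b)\Big\rangle\tag{4}
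$$
whenever $\sum\alpha_a=\sum\beta_b=0$ and $\sum\alpha_ay_a=0$.

**Lemma 1.** *The defect has the following properties.*

(i) *Suppose that $q(y_i,y_j)\le\delta$ for all $i,j$. If $z=\sum\lambda_iy_i$ and $z'=\sum\lambda'_iy_i$ are convex combinations whose coefficients are all at least $\theta>0$, then $q(z,z')\le2\delta/\theta$.*

(ii) $q(y+v,y+w)\le q(y+v,y-v)+q(y+w,y-w)$.

(iii) $q(y+tv,y-tv)\le2t\,q(y+v,y-v)$ *for* $0\le t\le1$.

**Proof.** (i) Put $e=u(z)-\sum\lambda_iu(y_i)$ and $e'=u(z')-\sum\lambda'_iu(y_i)$. By (4),
$$
\sum_i\lambda_iq(z,y_i)+|e|^2=\frac12\sum_{i,j}\lambda_i\lambda_jq(y_i,y_j)\le\frac\delta2.\tag{5}
$$
Thus $|e|^2\le\delta/2$ and $q(z,y_i)\le\delta/(2\theta)$. The same bounds hold for $e'$ and $z'$. Using (4) again, we obtain
$$
q(z,z')=2\langle e,e'\rangle+\sum_j\lambda'_jq(z,y_j)+\sum_i\lambda_iq(y_i,z')-\sum_{i,j}\lambda_i\lambda'_jq(y_i,y_j)\le\delta+\frac\delta\theta\le\frac{2\delta}\theta .
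$$

(ii) Apply (4) to the points $y+v$, $y-v$, $y+w$, $y-w$ with $\alpha=\beta=(1,1,-1,-1)$. It shows that the sum of the defects of the four sides of this parallelogram is at most the sum of the defects of its diagonals.

(iii) Put $a=2|v|$ and $b_t=|u(y+tv)-u(y-tv)|$. The triangle inequality gives $b_1\le b_t+(1-t)a$. Hence
$$
(ta-b_t)(ta+b_t)\le2ta(a-b_1)\le2t(a^2-b_1^2).\qquad\square
$$

**Lemma 2.** *Leaves are closed and convex. If a leaf $L$ meets the relative interior of a convex rigid set $D$, then $D\subset L$. In particular, a relative interior point of a leaf belongs to no other leaf.*

**Proof.** By continuity and Lemma 1(i) with $\delta=0$, the closed convex hull of a rigid set is rigid. This proves the first assertion.

Let $y\in L\cap\operatorname{ri}D$, $z\in L$ and $w\in D$. Write $y=sw+(1-s)w'$ with $w'\in D$ and $0<s<1$. By (5), $u(y)=su(w)+(1-s)u(w')$. Now (4) gives
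$$
s\,q(w,z)+(1-s)\,q(w',z)=q(y,z)=0 .
$$
Therefore $D\cup L$ is rigid, and $D\subset L$ by maximality. $\square$

For $\varepsilon>0$ define
$$
q_\varepsilon(y,z)=\varepsilon^{-1}q(y,z)+|y-z|^2,\qquad
C_\varepsilon(y)=\operatorname{co}\{v: q_\varepsilon(y+v,y-v)\le1\}.
$$
Lemma 1 applies to $q_\varepsilon$, because $q_\varepsilon$ is a positive multiple of the defect of $u/\sqrt{1+\varepsilon}$. The set $C_\varepsilon(y)$ is compact, convex and symmetric. It lies in the ball of radius $1/2$ about $0$, and it contains a ball about $0$ whose radius depends only on $\varepsilon$.

The constants in the next lemma do not depend on $\varepsilon$. They are
$$
\kappa=\frac1{256(d+1)},\qquad\eta=\frac{\kappa^2}4 .
$$

**Lemma 3.** (i) *We have $q_\varepsilon(z,z')\le1$ for all $z,z'\in y+\kappa C_\varepsilon(y)$.*

(ii) *If $y+\eta C_\varepsilon(y)$ meets $z+\eta C_\varepsilon(z)$, then $\eta C_\varepsilon(z)\subset C_\varepsilon(y)$.*

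**Proof.** Write $C=C_\varepsilon$.

(i) First let $z,z'\in y+\frac12C(y)$. By Carathéodory's theorem, there are $r=2d+2$ vectors $v_i$ with $q_\varepsilon(y+v_i,y-v_i)\le1$ whose convex hull contains $2(z-y)$ and $2(z'-y)$. If $2(z-y)=\sum a_iv_i$ is such a convex combination, then
$$
z=\sum_{i=1}^r\Big[\Big(\frac{a_i}2+\frac1{4r}\Big)(y+v_i)+\frac1{4r}(y-v_i)\Big].
$$
A similar formula holds for $z'$. By Lemma 1(ii), $q_\varepsilon\le2$ on all pairs of the points $y\pm v_i$. Lemma 1(i) therefore gives $q_\varepsilon(z,z')\le16r=32(d+1)$.

Now let $z,z'\in y+\kappa C(y)$. Write them as $a\pm v$, with $a\in y+\kappa C(y)$ and $v\in\kappa C(y)$. The points $a\pm v/(4\kappa)$ belong to $y+\frac12C(y)$. By Lemma 1(iii),
$$
q_\varepsilon(z,z')\le8\kappa\cdot32(d+1)=1 .
$$

(ii) Part (i) shows that, for any points $a$ and $b$,
$$
b\in a+\tfrac\kappa2C(a)\quad\Longrightarrow\quad\tfrac\kappa2C(a)\subset C(b).\tag{6}
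$$
Let $w$ be a common point of the two given sets. By (6), $C(w)$ contains both $\frac\kappa2C(y)$ and $\frac\kappa2C(z)$. Hence
$$
y\in w+\eta C(y)\subset w+\tfrac\kappa2C(w).
$$
A second application of (6) gives $C(y)\supset\frac\kappa2C(w)\supset\eta C(z)$. $\square$

Since $q\le\varepsilon q_\varepsilon$, part (i) has the following consequence:
$$
\text{if }\varepsilon_s\to0,\ a_s\to a\text{ and }C_{\varepsilon_s}(a_s)\to C,\text{ then }a+\kappa C\text{ is rigid.}\tag{7}
$$

Fix an integer $j\ge2$. Let $y$ belong to a leaf $L$, and let $\Delta$ be the closed ball of radius $1/j$ about $0$ in the subspace parallel to $L$. We call $a$ a *$j$-anchor of $y$ in $L$* if $|y|\le j$, $|a|\le j$ and $a+\Delta\subset L$. In that case, for every $\varepsilon>0$,
$$
\Delta\subset C_\varepsilon(a),\qquad y-a\in2j^2C_\varepsilon(a).\tag{8}
$$
Put $R=2+2j^2/\eta$.

**Lemma 4.** *Let $\varepsilon>0$, and suppose that a $j$-anchor $a(y)$ has been chosen for each point $y$ of a set $Y$. There are finitely many of these anchors, $a_i$, with the following properties.*

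(i) *The sets $a_i+\eta C_\varepsilon(a_i)$ are disjoint, and $\sum_i\operatorname{vol}C_\varepsilon(a_i)$ is bounded by a constant depending only on $d$ and $j$.*

(ii) *Each $y\in Y$ can be assigned an index $i$ such that $a(y)+\eta C_\varepsilon(a(y))$ meets $a_i+\eta C_\varepsilon(a_i)$ and $y\in a_i+RC_\varepsilon(a_i)$.*

**Proof.** The sets $a(y)+\eta C_\varepsilon(a(y))$ lie in the ball of radius $j+1$, and their volumes have a positive lower bound. Hence there is a finite maximal disjoint subfamily, and it satisfies (i).

By maximality, each $y$ has an index $i$ for which the two sets in (ii) meet. Lemma 3(ii) gives $\eta C_\varepsilon(a(y))\subset C_\varepsilon(a_i)$, and so $a(y)\in a_i+2C_\varepsilon(a_i)$. The last assertion now follows from (8). $\square$

**Theorem 1.** *Let $u:\mathbb R^d\to\mathbb R^{d'}$ be nonexpansive.*

(i) *A Lebesgue measurable set that is negligible in every leaf is Lebesgue null.*

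(ii) *The union of the relative boundaries of all leaves is Lebesgue null.*

(iii) *A Lebesgue measurable set is null if and only if the union of the leaves in which it is not negligible is null.*

**Proof.** (i) Let $A$ be such a set, and let $\nu(y)$ be the largest dimension of a leaf containing $y$. Let $Y_{k,j}$ be the set of $y$ with $|y|\le j$ such that $\{y\}\cup B$ is rigid for some $k$-dimensional closed ball $B$ of radius $1/j$ whose center has norm at most $j$. The sets $Y_{k,j}$ are compact, and $\{\nu\ge k\}=\bigcup_{j\ge2}Y_{k,j}$. Thus $\nu$ is Borel.

By inner regularity, we may assume that $A$ is a compact subset of $Y_{k,j}\cap\{\nu=k\}$. Every $y\in A$ then has a $j$-anchor $a(y)$ in a $k$-dimensional leaf. Apply Lemma 4 to $A$, and let $A_{\varepsilon,i}$ be the set of points assigned to the index $i$. We claim that
$$
\max_i\frac{\operatorname{vol}A_{\varepsilon,i}}{\operatorname{vol}C_\varepsilon(a_i)}\longrightarrow0\qquad\text{as }\varepsilon\downarrow0.\tag{9}
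$$
By Lemma 4(i), this implies $\operatorname{vol}A=0$.

Suppose that (9) is false. Then there are $\delta>0$, a sequence $\varepsilon_s\to0$, selected anchors $a_s$ and corresponding assigned sets $A_s$ such that
$$
\operatorname{vol}A_s\ge\delta\operatorname{vol}C_s,\qquad\text{where }C_s=C_{\varepsilon_s}(a_s).\tag{10}
$$
Passing to a subsequence, we may assume that $a_s\to a$, $C_s\to C$ and $\operatorname{cl}A_s\to K\subset A$. By (8), $\dim C\ge k$.

We show that $K$ lies in a single leaf. Let $y\in K$, and choose $y_s\in A_s$ with $y_s\to y$. Put $a'_s=a(y_s)$ and $C'_s=C_{\varepsilon_s}(a'_s)$. By Lemma 4(ii), there are points
$$
w_s\in(a'_s+\eta C'_s)\cap(a_s+\eta C_s).
$$
Along a further subsequence, $a'_s\to a'$, $C'_s\to C'$ and $w_s\to w$. Since $q(y_s,a'_s)=0$, some leaf $L$ contains both $y$ and $a'$.

The sets $a'+\kappa C'$ and $a+\kappa C$ are rigid by (7). The first is symmetric about $a'\in L$, so it lies in $L$ by Lemma 2. In particular, $w\in L$. On the other hand,
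$$
w\in a+\eta C\subset\operatorname{ri}(a+\kappa C),
$$
so Lemma 2 also gives $a+\kappa C\subset L$. Since $y\in A$, we have $\dim L\le\nu(y)=k\le\dim C$. Therefore $\dim L=\dim C=k$ and $a\in\operatorname{ri}L$. By Lemma 2, $L$ is the only leaf containing $a$, and so it does not depend on $y$. We conclude that $K\subset A\cap L$ and $\mathcal H^k(K)=0$.

Let $P$ be the orthogonal projection onto $V=\operatorname{span}C$, and let $O$ be an open subset of $V$ containing $PK$. For large $s$ we have $A_s\subset(a_s+RC_s)\cap P^{-1}(O)$. By (3),
$$
\frac{\operatorname{vol}A_s}{\operatorname{vol}C_s}\le(4R)^d\,\frac{\mathcal H^k(O)}{\mathcal H^k(PC_s)} .
$$
Here $\mathcal H^k(PC_s)\to\mathcal H^k(C)>0$, whereas $\mathcal H^k(O)$ can be taken arbitrarily small. This contradicts (10).

(ii) Let $\nu_0(y)$ be the largest dimension of a rigid ball centered at $y$. This function is Borel for the same reason as $\nu$. By Lemma 2, $\nu_0(y)=\nu(y)$ exactly when $y$ is a relative interior point of a leaf. The same lemma shows that the union of the relative boundaries is the Borel set $\{\nu_0<\nu\}$, and that this set meets each leaf only in its relative boundary. Hence (i) applies.

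(iii) Let $Y$ be the union of the leaves in which the measurable set $A$ is not negligible. If $Y$ is null, then (i) applies to $A\setminus Y$, and so $A$ is null.

Conversely, let $A$ be null. Enlarging it, we may assume that it is Borel. Let $y\in Y$, and choose a leaf $L\ni y$, of dimension $k$, in which $A$ is not negligible. There is $a\in\operatorname{ri}L$ each of whose neighborhoods meets $A\cap L$ in positive $\mathcal H^k$-measure. Hence there are integers $j\ge2$ and $h\ge1$ such that $a$ is a $j$-anchor of $y$ in $L$ and some compact set
$$
E\subset A\cap\big(a+\tfrac\eta2\Delta\big)
$$
has $\mathcal H^k(E)\ge1/h$. It suffices to prove that the set $Y'$ of points with a given triple $(k,j,h)$ is null.

Let $O\supset A$ be open. Fix $y\in Y'$, and let $V$ be the subspace parallel to its leaf $L$. By (7) and Lemma 2, every cluster point of $C_\varepsilon(a)$ as $\varepsilon\downarrow0$ is a subset of $V$. Thus $C_\varepsilon(a)\cap V^\perp\to\{0\}$. Together with (8), this gives $\varepsilon(y)>0$ such that
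$$
E+\tfrac\eta2\big(C_\varepsilon(a)\cap V^\perp\big)\subset O\cap\big(a+\eta C_\varepsilon(a)\big)\qquad\text{for }\varepsilon\le\varepsilon(y).
$$
Put $\sigma=\mathcal H^{d-k}(C_\varepsilon(a)\cap V^\perp)$. The set on the left has volume at least $(\eta/2)^d\sigma/h$. Also $\operatorname{vol}C_\varepsilon(a)\le2^d\sigma$ by (3), since the projection of $C_\varepsilon(a)$ onto $V$ lies in a unit cube. Hence
$$
\operatorname{vol}C_\varepsilon(a)\le h(4/\eta)^d\operatorname{vol}\big(O\cap(a+\eta C_\varepsilon(a))\big).
$$
Apply Lemma 4 to $\{y\in Y':\varepsilon(y)\ge\varepsilon\}$ and sum over the disjoint sets that it provides. We obtain
$$
\operatorname{vol}\{y\in Y':\varepsilon(y)\ge\varepsilon\}\le h(4R/\eta)^d\operatorname{vol}O .
$$
Lebesgue outer measure is continuous along increasing sequences of sets, so the same bound holds for $Y'$. Since $\operatorname{vol}O$ can be arbitrarily small, $Y'$ is null. $\square$

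We now pass to operators. For $\Phi$ with convex values, put
$$
\operatorname{Deg}\Phi=\{(x,v): v\in\Phi(x)\setminus\operatorname{ri}\Phi(x)\}.
$$

**Theorem 2.** *Let $\Phi:\mathbb R^d\rightrightarrows\mathbb R^d$ be countably hypomonotone, with convex values and Borel graph. Then $\mathcal H^d(\operatorname{Deg}\Phi)=0$. Consequently, for almost every $v\in\mathbb R^d$, every solution $x$ of $v\in\Phi(x)$ satisfies $v\in\operatorname{ri}\Phi(x)$.*

*In particular, the union of the relative boundaries of the values of a maximal monotone operator on $\mathbb R^d$ is Lebesgue null.*

**Proof.** Fix $U$, $W$ and $r$ as in (2), and put $\Gamma=\operatorname{gph}\Phi\cap(U\times W)$. The set $\{(x,v+rx):(x,v)\in\Gamma\}$ is the graph of a monotone operator. Let $M$ be a maximal monotone extension of it. By Minty's theorem, the rule
$$
u(x+w)=w\qquad\text{for }w\in M(x)
$$
defines a mapping on all of $\mathbb R^d$. Its defect is
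$$
q(x+w,x'+w')=|x-x'|^2+2\langle x-x',w-w'\rangle .
$$
This is nonnegative, and it vanishes exactly when $x=x'$. Thus $u$ is nonexpansive, and its leaves are the nonempty sets $x+M(x)$, which are pairwise disjoint.

Consider the set
$$
A=\{(1+r)x+v:(x,v)\in\Gamma\cap\operatorname{Deg}\Phi\}.
$$
A point $v\in\Phi(x)$ fails to be relatively interior if and only if there is $v'\in\Phi(x)$ such that $v+(v-v')/i\notin\Phi(x)$ for all positive integers $i$. Hence $A$ is a continuous image of a Borel set of triples $(x,v,v')$, and so it is measurable.

Suppose that $A$ meets the leaf $x+M(x)$. The intersection is then a translate of $(\Phi(x)\setminus\operatorname{ri}\Phi(x))\cap W$. Since $W$ is open, $\Phi(x)\cap W$ has the same affine hull as $\Phi(x)$. Therefore $\dim M(x)\ge\dim\Phi(x)$, and $A$ is negligible in this leaf. By Theorem 1(i), $A$ is null.

The Lipschitz mapping
$$
y\longmapsto\big(y-u(y),\ u(y)-r(y-u(y))\big)\tag{11}
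$$
sends $A$ onto $\Gamma\cap\operatorname{Deg}\Phi$, which is therefore $\mathcal H^d$-null. Taking the countable union gives the first assertion. The others follow by projecting onto the second coordinate. $\square$

The last assertion is Conjecture 4.1 of [8]. Theorem 2 also covers the sum of a maximal monotone operator and any locally Lipschitz mapping. Since the range of (11) contains $\Gamma$, the proof shows in addition that
$$
\mathcal H^{d+1}(\operatorname{gph}\Phi)=0.\tag{12}
$$

Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, with limiting subdifferential $\partial_Mf$. We call $f$ *prox-regular* (see [15, Chapter 13]) if for every $(\bar x,\bar v)\in\operatorname{gph}\partial_Mf$ there are $r,\delta>0$ such that
$$
f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac r2|x'-x|^2
$$
whenever $v\in\partial_Mf(x)$ and $|x'-\bar x|$, $|x-\bar x|$, $|f(x)-f(\bar x)|$ and $|v-\bar v|$ are less than $\delta$.

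**Corollary 1.** *If $f$ is prox-regular, then for almost every $v$, every $x$ with $v\in\partial_Mf(x)$ satisfies $v\in\operatorname{ri}\partial_Mf(x)$.*

**Proof.** Every limiting subgradient of $f$ is proximal, so the values of $\partial_Mf$ are convex. For each positive integer $i$, the set of $(x,t,v)$ such that
$$
f(x')\ge t+\langle v,x'-x\rangle-i|x'-x|^2\qquad\text{whenever }|x'-x|<1/i
$$
is closed. Substituting $t=f(x)$ and taking the union over $i$ shows that the graph is Borel.

Adding two of the inequalities in the definition gives (2), with $W=\{v:|v-\bar v|<\delta\}$ and
$$
U=\{x:|x-\bar x|<\delta,\ |f(x)-f(\bar x)|<\delta\}.
$$
By Lindelöf's theorem in the space of triples $(x,f(x),v)$, countably many such sets $U\times W$ cover the graph. Hence Theorem 2 applies. $\square$

## 4. Strong Kuhn–Tucker conditions

Let $f_1,\dots,f_m$ and $g_1,\dots,g_n$ be locally Lipschitz on $\mathbb R^\ell$, and let $Q\subset\mathbb R^\ell$ be nonempty, closed and convex. For $(p,c)\in\mathbb R^\ell\times\mathbb R^n$, consider the problem
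$$
(\mathrm P_{p,c})\qquad\min\ f(x)-\langle p,x\rangle\mathbf 1\quad\text{s.t.}\quad g(x)\leqq c,\quad x\in Q .
$$
A feasible point is *locally weakly efficient* if no nearby feasible point is strictly better in all objectives. Put
$$
J(x)=\{j:g_j(x)=c_j\},\qquad\Lambda=\Big\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\Big\},
$$
$$
S(x,\lambda,\mu)=\sum_{i=1}^m\lambda_i\partial f_i(x)+\sum_{j=1}^n\mu_j\partial g_j(x)+N(Q,x).
$$
A *multiplier* at a feasible point $x$ is a pair $(\lambda,\mu)\in\Lambda\times\mathbb R^n_+$ such that $p\in S(x,\lambda,\mu)$ and $\mu_j=0$ for $j\notin J(x)$. A feasible point that has a multiplier is a *K–T point*.

The following is the qualification of [3], with Clarke subdifferentials as convexificators.

**Definition 2.** The qualification (CQ1) holds at $x$ if for every $i$ there is $v\in T(Q,x)$ such that $\langle\xi,v\rangle<0$ for all
$$
\xi\in\bigcup_{k\ne i}(\partial f_k(x)-p)\ \cup\bigcup_{j\in J(x)}\partial g_j(x).
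$$

**Theorem 3.** *Suppose that all $f_i$ and $g_j$ are lower-$C^2$. For almost every $(p,c)$ there is a set $Z\subset\mathbb R^\ell$ with $\mathcal H^{m-1}(Z)=0$ such that the following hold at every K–T point $x\notin Z$ of $(\mathrm P_{p,c})$.*

(i) *Every multiplier satisfies $\lambda>0$, $\mu_j>0$ for $j\in J(x)$, and*
$$
p\in\sum_{i=1}^m\lambda_i\operatorname{ri}\partial f_i(x)+\sum_{j=1}^n\mu_j\operatorname{ri}\partial g_j(x)+\operatorname{ri}N(Q,x).\tag{13}
$$

(ii) *The qualification* (CQ1) *holds.*

*For $m=1$ the set $Z$ is empty.*

**Proof.** Put $d=\ell+m+n$. For $(x,\lambda,\mu)\in Q\times\Lambda\times\mathbb R^n_+$ define
$$
\Phi(x,\lambda,\mu)=S(x,\lambda,\mu)\times\big(N(\Lambda,\lambda)-f(x)\big)\times\big(N(\mathbb R^n_+,\mu)-g(x)\big),
$$
and let $\Phi$ be empty elsewhere. This operator has convex values. Its graph is closed, because the subdifferentials are locally bounded and the subdifferentials and normal cones have closed graphs.

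On a bounded subset of the domain, for $\xi\in\partial f_i(x)$ and $\xi'\in\partial f_i(x')$, we have
$$
\begin{aligned}
\langle\lambda_i\xi-\lambda'_i\xi',x-x'\rangle
&=\lambda_i\langle\xi-\xi',x-x'\rangle+(\lambda_i-\lambda'_i)\langle\xi',x-x'\rangle\\
&\ge-r\big(|x-x'|^2+|\lambda-\lambda'|^2\big)
\end{aligned}
$$
for some constant $r$. The terms containing $\partial g_j$ are estimated in the same way. Normal cone operators are monotone, and $f$ and $g$ are Lipschitz on bounded sets. Hence $\Phi$ is countably hypomonotone, and Theorem 2 applies.

(i) If $(\lambda,\mu)$ is a multiplier at $x$, then
$$
(p,\ \tau\mathbf 1-f(x),\ -c)\in\Phi(x,\lambda,\mu)\qquad\text{for every }\tau\in\mathbb R.\tag{14}
$$
We have $\tau\mathbf 1\in\operatorname{ri}N(\Lambda,\lambda)$ if and only if $\lambda>0$. Likewise, $g(x)-c\in\operatorname{ri}N(\mathbb R^n_+,\mu)$ if and only if $\mu_j>0$ for all $j\in J(x)$. Relative interiors commute with products, sums and scalar multiples of convex sets. Thus the conditions in (i) say exactly that (14) is nondegenerate.

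Define a locally Lipschitz mapping into $\mathbb R^{\ell+n+1}$ by
$$
\Pi\big((x,\lambda,\mu),(p,\beta,\gamma)\big)=\big(p,\,-\gamma,\,\beta_1+f_1(x)\big).
$$
By Theorem 2 and Eilenberg's inequality, $\operatorname{Deg}\Phi\cap\Pi^{-1}(p,c,\tau)$ is $\mathcal H^{m-1}$-null for almost every $(p,c,\tau)$. By (14), its projection onto the variable $x$ contains all K–T points at which (i) fails. Hence, for almost every $(p,c)$, these points form an $\mathcal H^{m-1}$-null set $Z_1$.

(ii) Apply Eilenberg's inequality and (12) to the mapping $(\Pi,\sum_j\mu_j)$ on the whole graph. For almost every $(p,c)$ we obtain a sequence $\sigma_s\to\infty$ such that, for each $s$, the points having a multiplier with $\sum_j\mu_j=\sigma_s$ form an $\mathcal H^{m-1}$-null set. Let $Z$ be the union of these sets and $Z_1$.

Suppose that (CQ1) fails for an index $i$ at a K–T point $x\notin Z$. By the separation theorem, there is a nonzero pair $(\lambda^0,\mu^0)\geqq0$, with $\lambda^0_i=0$ and $\mu^0_j=0$ for $j\notin J(x)$, such that
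$$
\Big(\sum_k\lambda^0_k\Big)p\in S(x,\lambda^0,\mu^0).
$$
If $\lambda^0\ne0$, normalization gives a multiplier that contradicts (i). If $\lambda^0=0$, take any multiplier $(\lambda,\mu)$ at $x$. Then $(\lambda,\mu+t\mu^0)$ is a multiplier for every $t\ge0$. The sum of the constraint multipliers therefore attains $\sigma_s$ for large $s$, which contradicts $x\notin Z$. $\square$

To pass from K–T points to efficient solutions, we use Clarke's argument that a program is calm for almost every right-hand side [17, Section 6.4].

**Corollary 2.** *Suppose that all $f_i$ and $g_j$ are lower-$C^2$. For almost every $(p,c)$ there is an $\mathcal H^{m-1}$-null set $Y\subset\mathbb R^m$ with the following property. Every locally weakly efficient solution $x$ of $(\mathrm P_{p,c})$ whose objective value is not in $Y$ is a K–T point satisfying* (i) *and* (ii) *of Theorem 3. In particular, there is $(\lambda,\mu)$ with $\lambda\in\Lambda$, $\lambda>0$ and $\mu\geqq0$ such that*
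$$
p\in\sum_{i=1}^m\lambda_i\operatorname{co}\partial^*f_i(x)+\sum_{j=1}^n\mu_j\operatorname{co}\partial^*g_j(x)+N(Q,x),\qquad\mu_j(g_j(x)-c_j)=0\ \text{ for all }j,
$$
*for every choice of bounded upper semi-regular convexificators.*

**Proof.** Let $D$ be a closed ball with rational center and radius. For $b\in\mathbb R^m$ put
$$
\varphi_{p,b}(x)=\max_i(f_i(x)-b_i)-\langle p,x\rangle,\qquad
V_D(p,b,c)=\inf\{\varphi_{p,b}(x):x\in Q\cap D,\ g(x)\leqq c\}.
$$
The function $V_D$ is lower semicontinuous. Call $(p,b,c)$ *exceptional for $D$* if $V_D(p,b,c)$ is finite and there is no $M\ge0$ such that
$$
V_D(p,b,c+t\mathbf 1)\ge V_D(p,b,c)-Mt\qquad\text{for all }t\ge0.\tag{15}
$$
As a function of $t$, the left side is nonincreasing and bounded below. It therefore suffices to test rational $t$, and the exceptional set is Borel. By Lebesgue's theorem on monotone functions and Fubini's theorem, this set is null.

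Fix $(p,c)$ such that the conclusion of Theorem 3 holds and, for every $D$, the exceptional vectors $b$ form a null set. Almost every $(p,c)$ has these properties.

Let $x$ be locally weakly efficient. It is an interior point of some $D$ relative to which it is weakly efficient. It then attains $V_D(p,b,c)$ for every $b\in f(x)+\mathbb R\mathbf 1$. If (15) holds for one such $b$, then $x$ minimizes
$$
\varphi_{p,b}+M\max\{0,g_1-c_1,\dots,g_n-c_n\}
$$
over $Q\cap D$. The sum and maximum rules [17, Section 2.3] and the optimality condition over a convex set then show that $x$ is a K–T point.

Let $Y_D$ be the set of objective values of those solutions associated with $D$ that are not K–T points. We have shown that $Y_D+\mathbb R\mathbf 1$ is null. Hence $\mathcal H^{m-1}(\pi Y_D)=0$, where $\pi$ is the orthogonal projection onto $\mathbf 1^\perp$. By weak efficiency, a difference $w$ of two points of $Y_D$ satisfies $\min_iw_i\le0\le\max_iw_i$. Thus
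$$
\max_i|w_i|\le\max_iw_i-\min_iw_i\le2|\pi w| .
$$
So the restriction of $\pi$ to $Y_D$ has a Lipschitz inverse, and $\mathcal H^{m-1}(Y_D)=0$.

Let $Y$ be the union of the sets $Y_D$ and the image of $Z$ under the objective mapping. This set has the required property, and the last assertion follows from (1). $\square$

With several objectives, the exceptional sets cannot be omitted.

**Example 1.** Let $\ell=1$, $Q=\mathbb R$, $f_1(x)=x^2$ and $f_2(x)=(x-1)^2$, with no inequality constraints. For every $p$, the weakly efficient solutions form the interval $[p/2,\,1+p/2]$. At each endpoint the multiplier is unique and has a zero component.

The next example uses a Cantor set construction of the kind introduced by Whitney [18]. It shows that the exponent $2$ in (2) cannot be lowered independently of the dimension. It also shows that Theorem 3 fails for $C^{1,\alpha}$ data, for every $\alpha<1$.

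**Example 2.** Let $0<\alpha<1$, and choose $\ell$ with $\alpha<1-1/\ell$. For an integer $b\ge2$ put
$$
h=\lceil b^{\ell/(\ell-1)}\rceil,\qquad\rho=\frac1{4h},
$$
and take $b$ so large that $b\rho^\alpha>1$. Let $H=\{x:x_\ell=0\}$. Since $h^{\ell-1}\ge b^\ell$, we can choose points $z_w\in H\cap[-\frac12,\frac12]^\ell$, indexed by $w\in\{0,\dots,b-1\}^\ell$, whose mutual distances in the maximum norm are at least $4\rho$.

For a word $\omega=(w_1,\dots,w_k)$ put $x_\omega=\sum_{i\le k}\rho^{i-1}z_{w_i}$. Let $\chi$ be a smooth function that equals $1$ on $[-1,1]^\ell$ and has support in $(-2,2)^\ell$. Define
$$
f(x)=\sum_{k\ge1}\ \sum_{\omega=(w_1,\dots,w_k)}b^{-k}\langle w_k,x-x_\omega\rangle\,\chi\big(\rho^{-k}(x-x_\omega)\big).
$$
For fixed $k$, the points $x_\omega$ are $4\rho^k$-separated in the maximum norm, so the terms of the inner sum have disjoint supports. This sum has gradient $O(b^{-k})$ and Hessian $O(b^{-k}\rho^{-k})$. Its $C^{1,\alpha}$ norm is therefore $O((b\rho^\alpha)^{-k})$, and $f\in C^{1,\alpha}$.

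At the point $x=\sum_{i\ge1}\rho^{i-1}z_{w_i}\in H$ we have $\nabla f(x)=\sum_kb^{-k}w_k$. Hence $\nabla f(H)\supset[0,1]^\ell$.

Take $m=1$ and $Q=\{x:x_\ell\ge0\}$, with no inequality constraints. For every $p\in[0,1]^\ell$ there is a K–T point $x\in H$ with
$$
p-\nabla f(x)=0\notin\operatorname{ri}N(Q,x).
$$
Thus (13) fails for a set of parameters of positive measure. The operator $\nabla f+N(Q,\cdot)$ has closed graph and convex values, and it satisfies (2) with the exponent $1+\alpha$ in place of $2$. Nevertheless, the conclusion of Theorem 2 is false for it.

## References

[1] T. Maeda, Constraint qualifications in multiobjective optimization problems: differentiable case, J. Optim. Theory Appl. 80 (1994) 483–500.

[2] X.F. Li, J.Z. Zhang, Stronger Kuhn–Tucker type conditions in nonsmooth multiobjective optimization: locally Lipschitz case, J. Optim. Theory Appl. 127 (2005) 367–388.

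[3] M. Golestani, S. Nobakhtian, Convexificators and strong Kuhn–Tucker conditions, Comput. Math. Appl. 64 (2012) 550–557.

[4] J.E. Spingarn, R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res. 4 (1979) 425–430.

[5] D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016) 513–534.

[6] D.G. Larman, On a conjecture of Klee and Martin for convex bodies, Proc. London Math. Soc. (3) 23 (1971) 668–682.

[7] G. Pataki, L. Tunçel, On the generic properties of convex optimization problems in conic form, Math. Program. 89 (2001) 449–457.

[8] D. Drusvyatskiy, A.S. Lewis, Generic nondegeneracy in convex optimization, Proc. Amer. Math. Soc. 139 (2011) 2519–2527. Numbering as in arXiv:1005.1082.

[9] D.G. Larman, A compact set of disjoint line segments in $E^3$ whose end set has positive measure, Mathematika 18 (1971) 112–125.

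[10] L.A. Caffarelli, M. Feldman, R.J. McCann, Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs, J. Amer. Math. Soc. 15 (2002) 1–26.

[11] B. Klartag, Needle decompositions in Riemannian geometry, Mem. Amer. Math. Soc. 249 (2017), no. 1180.

[12] K.J. Ciosmak, Leaves decompositions in Euclidean spaces, J. Math. Pures Appl. 154 (2021) 212–244.

[13] L. Caravenna, S. Daneri, The disintegration of the Lebesgue measure on the faces of a convex function, J. Funct. Anal. 258 (2010) 3604–3661.

[14] G. Ewald, D.G. Larman, C.A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1–20.

[15] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[16] H. Federer, Geometric Measure Theory, Springer, New York, 1969.

[17] F.H. Clarke, Optimization and Nonsmooth Analysis, second ed., SIAM, Philadelphia, 1990.

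[18] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935) 514–517.
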